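# Rendering Path Normalization Counts Neurons: Linear Sample Complexity without Max-Pooling, Quadratic with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deconvolutional Generative Model (DGM) of Nguyen et al. places a Gibbs prior on the ReLU and pooling switches of a convolutional network. Its negative log-prior is a regularizer, the Rendering Path Normalization (RPN). We determine what this regularizer measures. Under the model's boundedness and non-negativity assumptions, the least RPN with which a ReLU network can compute a function is asymptotically $\log 2$ times the least number of neurons that compute it. We then show that the sample complexity at RPN level $r$ is $\widetilde\Theta(r)$ at fixed accuracy, for every width, depth and input dimension. The proof gives a depth-free bound, nearly linear in the number of neurons, for all Lipschitz input convex ReLU networks. Max-pooling changes the answer. With it, $\widetilde O(r^2)$ samples suffice, and the exponent $2$ cannot be lowered in any bound that is polynomial in the inverse accuracy.

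***Keywords:*** generative models, regularization, input convex networks, max-pooling, optimal stopping, sample complexity

## 1 Introduction

A regularizer is best understood through the functions that it makes cheap. Weight decay on a shallow ReLU network, for example, amounts to an $\ell_1$ penalty on neurons [2, 3]. We look for such a description of a regularizer that comes from a generative model.

Nguyen et al. [1] derive convolutional networks as inference in the DGM. A *rendering path* is a setting of all ReLU and pooling switches. The RPN is the negative log-prior probability of the path that an input selects. They prove a generalization bound proportional to the number of active paths, and argue informally that the RPN should reduce this number. The RPN itself does not appear in their bound, and they leave open whether the dependence on the number of paths can be improved.

We ask: *which functions have small RPN, and how many samples does it take to learn them?* Counting paths cannot give a good answer. The network $m^{-1/2}\sum_{p\le m}\max(x_p,0)$ has RPN $r=m\log2$ and $e^r$ active paths. The bound of [1] then requires order $e^{2r}$ samples, and bounds for general maxima of affine functions [4] require order $e^r$.

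**Contribution 1 – The RPN counts neurons:** Consider a non-negative ReLU network with bounded rendered images. If $m$ of its neurons change state somewhere in the input ball, then the RPN of *every* input is at least $m\log2-O(\sqrt m)$. Both terms are sharp. A network of any size with RPN $r$ therefore equals, on the ball, a network with $O(r)$ neurons. A linear bound also holds with pooling and with weights of arbitrary sign.

**Contribution 2 – Linear sample complexity without pooling:** A network with $m$ neurons on $\mathbb R^D$ can have order $m^2+mD$ weights. We prove that $\widetilde O(m)$ samples suffice when the network is non-negative, Lipschitz and free of pooling. The proof turns the network into an optimal stopping problem. It then shows that the complexity of such a problem is governed by the description length of one random trajectory.

**Contribution 3 – Quadratic sample complexity with pooling:** For general networks we prove a bound of $\widetilde O(m^2)$. Max-pooling forces the exponent $2$ even under non-negativity, because it lets a Lipschitz network decode an error-correcting code.

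**Table 1.** Samples needed for accuracy $\varepsilon$ at RPN level $r$. The image radius and pool size are fixed, and $\alpha>0$ is arbitrary.

| Networks | Sufficient | Necessary |
|---|---|---|
| Non-negative, ReLU only | $\widetilde O(r/\varepsilon^8)$ | $\Omega(r)$ |
| Non-negative with max-pooling, or general networks | $\widetilde O(r^2/\varepsilon^2)$ | $r^{2-\alpha}$ at $\varepsilon=r^{-\alpha}$; $\ r^{3/2-\alpha}$ at constant $\varepsilon$ |

These results concern the exact RPN. The tractable relaxation proposed in [1] has no such guarantee (Remark 5.2).

**Notation:** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^D$, where $D$ is arbitrary. We write $C,c$ for positive absolute constants, $\sigma_i$ for independent uniform signs, and $\vee$ for the coordinatewise maximum. An *antichain* in a directed acyclic graph is a set of vertices no two of which lie on a common directed path.

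## 2 Related Work

**Regularizers in Function Space:** The function-space cost of weight decay is studied in [2, 3]. Xiao et al. [7] penalize unstable ReLUs to speed up verification, and Muthukumar and Sulam [8] use locally inactive neurons in generalization bounds. We know of no earlier capacity bound in terms of the RPN.

**Sample Complexity of Neural Networks:** Standard bounds depend on the number of weights [9] or on norms of the individual layers [10, 11]. Our assumptions control neither. Bounds for maxima and other aggregations [4, 12] treat a fixed aggregation rule, whereas here the whole network is learned.

The closest work is that of Vardi, Shamir and Srebro [6]. They show that one hidden layer with bounded spectral norms has sample complexity linear in its width, up to logarithms. Theorem 4.1(a) obtains this dependence on the number of neurons at every depth for input convex networks [5], assuming only a Lipschitz bound on the function computed. Its dependence on the accuracy is worse than theirs.

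Magen and Shamir [13] prove lower bounds by encoding the labels in the first layer and decoding them with an unrestricted Lipschitz function. Our lower bound follows this plan, but needs a non-negative decoder of nearly linear size. Bakaev et al. [14] study the difference in expressive power between monotone ReLU networks and the maximum.

**Techniques:** Identity (3) below is a form of the performance difference lemma [15]. Lemma B.1 combines exponential-moment peeling, as in [11], with shifted Rademacher variables [17]. Lemma B.2 is in the spirit of Nikishin–Maurey factorization [16]. We use the perceptron cover of Zhang [18]. The lower bound takes from [6] the idea of rectifying a randomly signed matrix, and its decoder is modeled on the sum-check protocol [19].

## 3 What the Rendering Path Normalization Measures

### 3.1 Networks and Rendering Paths

We use a definition that covers the DGM and also allows skip connections.

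**Definition 3.1.** A *network* has units $p=1,\dots,N$. Unit $p$ has a set $\mathcal T_p$ of at most $k+1$ *options*, and

$$a_{p,t}(x)=b_{p,t}+\langle v_{p,t},x\rangle+\sum_{q<p}W_{p,t,q}\,u_q(x),\qquad u_p=\max_{t\in\mathcal T_p}a_{p,t}.$$

The output is $f(x)=b_0+\langle v_0,x\rangle+\sum_pc_pu_p(x)$.

A *ReLU unit* has two options, one of which has all its parameters equal to zero. Any other unit is a *pooling unit*. The *pooling depth* $P$ is the largest number of pooling units on a directed path. A *ReLU network* has $P=0$. A network is *non-negative* if all $W_{p,t,q}\ge0$ and all $c_p\ge0$.

A *rendering path* is an element $z$ of $\mathcal L=\prod_p\mathcal T_p$. Forcing each unit $p$ to use option $z_p$ makes the output affine:

$$F(z,x)=\langle h(z),x\rangle+\eta(z).$$

Explicitly,

$$h_p(z)=c_p+\sum_{q>p}h_q(z)W_{q,z_q,p},\qquad h(z)=v_0+\sum_ph_p(z)v_{p,z_p},\qquad \eta(z)=b_0+\sum_ph_p(z)b_{p,z_p}.$$

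In the DGM, a unit is a pixel of an intermediate layer. Its options are "do not render" and "render at one of $k$ translations". The vector $c$ is the class template, $h_p(z)$ is an intermediate rendered pixel, and $h(z)$ is the rendered image. We merge the duplicate states that do not render, which can only lower the RPN.

The non-negativity assumption of [1] says that $h_p(z)\ge0$ for all $p$ and $z$. In a layered DGM this agrees with Definition 3.1 once the units with $h_p\equiv0$ are deleted. Indeed, switching off all other units in the layer of $p$ gives $h_q=h_pW_{p,z_p,q}$ for each $q$ in the layer below.

### 3.2 The Regularizer

Let $z^*(x)$ list the options selected by the forward pass, with ties broken by a fixed order. Thus $f(x)=F(z^*(x),x)$. The prior of [1] is proportional to $e^{\eta(z)}$, and

$$\mathrm{RPN}(x)=\log\sum_{z\in\mathcal L}e^{\eta(z)}-\eta(z^*(x)).$$

The training penalty is the average of this quantity over the sample.

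Inputs lie in $\mathbb B$. A network is *$B$-bounded* if $\|h(z)\|\le B$ for every path $z$. This is the hypothesis of the generalization bound in [1], where inputs and rendered images have norm at most $R$, so that $B=R^2$. A temperature in the prior only rescales $B$. A non-negative network satisfies $f=\max_zF(z,\cdot)$, so it is $B$-bounded exactly when $f$ is $B$-Lipschitz on $\mathbb R^D$.

### 3.3 Counting Neurons

A unit $p$ *switches* if $z^*_p$ is not constant on $\mathbb B$. Any other unit is an affine function of its inputs throughout $\mathbb B$, and can be eliminated by substitution. We call the result the *reduced network*. It computes the same function on $\mathbb B$, and its paths form a subset of the original paths. Reduction preserves $B$-boundedness and non-negativity, and does not increase $P$.

**Theorem 3.2.** *Consider a $B$-bounded network with $m$ switching units. For every $x\in\mathbb B$, the following hold.*

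*(a) For weights of arbitrary sign,*
$$\mathrm{RPN}(x)\ge m\log(1+e^{-2B})-2B.$$

*(b) If the network is non-negative,*
$$m\log2-(4+\sqrt P)B\sqrt m\ \le\ \mathrm{RPN}(x)\ \le\ \log|\mathcal L|+2B.$$

**Corollary 3.3.** *Among the $B$-bounded non-negative ReLU networks that compute a given function on $\mathbb B$, let $m^*$ be the least number of units. On any sample, the infimum of the RPN over these networks lies between $m^*\log2-4B\sqrt{m^*}$ and $m^*\log2+2B$.*

We draw three conclusions.

1. In function space, the RPN is an $\ell_0$ penalty that charges one bit per neuron.
2. The order of the correction is sharp. For $f(x)=Bm^{-1/2}\sum_{p\le m}\max(x_p-\frac12,0)$, all units switch and
$$\mathrm{RPN}(0)=m\log\big(1+e^{-B/(2\sqrt m)}\big)=m\log2-\tfrac14B\sqrt m+O(B^2).$$
3. A single input constrains the network on the whole ball. If $\mathrm{RPN}(x)\le r$ at some $x\in\mathbb B$, then
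$$m\le 3r+3(4+\sqrt P)^2B^2\quad\text{for non-negative networks},\tag{1}$$
$$m\le 2e^{2B}(r+2B)\quad\text{in general}.\tag{2}$$

The proofs are in Appendix A.

## 4 Statistical Guarantees under the Rendering Path Normalization

For a class $\mathcal F$ of networks, define the Rademacher complexity

$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n\in\mathbb B}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\big(f(x_i)-f(0)\big).$$

**Theorem 4.1.** *Let $m\ge1$.*

*(a) The class of $B$-bounded non-negative ReLU networks with at most $m$ switching units satisfies*
$$\mathfrak R_n\le CB\left(\frac{m\log^4(2n)}{n}\right)^{1/8}.$$

*(b) The class of all $B$-bounded networks with at most $m$ switching units satisfies*
$$\mathfrak R_n\le CB\,km\sqrt{\frac{\log(2n)}n}.$$

Neither class restricts the width, the depth, the dimension or the size of individual weights. Part (a) covers every $B$-Lipschitz input convex ReLU network with $m$ neurons. It is proved in Appendix B, and part (b) in Appendix C.

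Now consider a classifier with $K$ scores $f_y$ that share their units and have separate output weights. Each score is $B$-bounded, and the RPN of an example is computed with the score of its label. Let $\widehat L_\gamma$ be the fraction of training examples whose margin $f_y(x)-\max_{y'\ne y}f_{y'}(x)$ is at most $\gamma$.

**Theorem 4.2.** *Fix $r,\gamma,\delta>0$ and one of three families: non-negative ReLU networks, non-negative networks of pooling depth at most $P$, or general networks. Let $m$ be the corresponding bound (1) or (2), rounded up, and let $\mathcal E_n$ be the applicable bound of Theorem 4.1. With probability at least $1-\delta$ over $n$ i.i.d. examples, every classifier in the family with training RPN at most $r$ has test error at most*

$$\widehat L_\gamma+\frac{4K}{\gamma}\left(\mathcal E_n+\frac{2(B+\gamma)}{\sqrt n}\right)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Thus the value of the regularizer replaces the number of rendering paths in the bound of [1].

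## 5 The Statistical Price of Max-Pooling

A class *shatters* a set with margin $\gamma$ if there is a threshold $\theta$ with the following property. For every subset, some member of the class is at least $\theta+\gamma$ on that subset and at most $\theta-\gamma$ on the rest of the set. If $n$ points are shattered, every learner needs $\Omega(n)$ samples, since the labels of unseen points are arbitrary.

**Theorem 5.1.** *Consider layered, $1$-bounded, non-negative networks with zero biases whose RPN is at most $r$ at every input.*

*(a) For $r\ge2$, those with one hidden ReLU layer shatter at least $r/3$ points of $\mathbb B$ with margin $1/2$.*

*(b) Let $\alpha>0$ and let $r$ be sufficiently large. Those built from ReLU units and max-pools of size two, with $P\le\log^2r$, shatter $r^{2-\alpha}$ points of $\mathbb B$ with margin $r^{-\alpha}$. They also shatter $r^{3/2-\alpha}$ points with an absolute constant margin.*

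Part (a) is a variant of the construction in [6]. By part (b), a sample complexity bound $O(r^a\varepsilon^{-b})$ for networks with pooling must have $a\ge2$. Without pooling, Theorem 4.1(a) gives $a=1$ up to logarithms. The last statement separates the two families at fixed margin as well. The proof is in Appendix D.

**Remark 5.2.** For tractability, Appendix B of [1] replaces the sum over paths in the normalizer by a maximum. For one class of a non-negative network, the RPN then becomes

$$\max_z\eta(z)-\eta(z^*(x))=f(0)-f(x)+\langle h(z^*(x)),x\rangle.$$

This is a Bregman divergence of $f$. It vanishes for all networks with zero biases, and by Theorem 5.1(a) these shatter arbitrarily large sets with margin $1/2$. The capacity control therefore comes from the entropy that the relaxation discards.

## 6 Discussion

The RPN counts the neurons on which the nonlinearity of a network depends. The statistical cost of those neurons is linear for non-negative ReLU networks and quadratic once max-pooling is allowed. Several questions remain open.

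- The factor $\varepsilon^{-8}$ from Theorem 4.1(a) is probably not optimal. The lower bound of [6] gives $\varepsilon^{-2}$.
- With pooling and a fixed margin, we place the exponent of $r$ only between $3/2$ and $2$.
- For signed weights, we do not know whether the factor $e^{2B}$ in (2) can be made polynomial.
- The upper bounds apply with or without weight sharing. The lower bounds use unshared weights.
- A practical version needs a tractable surrogate for the RPN that keeps its entropy term.

# Supplementary Material

## Appendix A

This appendix proves the results of Section 3. We begin with two facts about all networks.

**A path identity.** For every $z$ and $x$,

$$f(x)-F(z,x)=\sum_ph_p(z)\big(u_p(x)-a_{p,z_p}(x)\big).\tag{3}$$

Indeed, the true activations satisfy the linear recursion of the path $z$ with each bias $b_{p,z_p}$ raised by $u_p-a_{p,z_p}$. The output of that recursion is affine in the biases, with slopes $h_p(z)$.

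In a non-negative network every term of (3) is non-negative, so $f=\max_zF(z,\cdot)$. The same holds with any pre-activation in place of $f$.

**Changing one unit.** Let $\nabla_{p,t}(z)$ be the gradient in $x$ of $a_{p,t}$ when the path $z$ is forced. It depends only on the choices before $p$, while $h_p(z)$ depends only on the choices after $p$. Changing $z_p$ from $t$ to $t'$ changes $h(z)$ by $h_p(z)\big(\nabla_{p,t'}(z)-\nabla_{p,t}(z)\big)$.

The function $a_{p,t'}-a_{p,t}$ is continuous and piecewise affine, and its gradients have the form $\nabla_{p,t'}(z')-\nabla_{p,t}(z')$. The choices before and after $p$ can be made independently. Hence, in a $B$-bounded network,

$$|h_p(z)|\,\mathrm{Lip}(a_{p,t'}-a_{p,t})\le|h_p(z)|\max_{z'}\|\nabla_{p,t'}(z')-\nabla_{p,t}(z')\|\le2B.\tag{4}$$

Similarly, $f$ is $B$-Lipschitz. Since $\eta(z^*(x))=f(x)-\langle h(z^*(x)),x\rangle$, we obtain

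$$|\eta(z^*(x))-f(0)|\le2B\qquad(x\in\mathbb B).\tag{5}$$

**PROOF OF THEOREM 3.2.** Write $Z=\sum_ze^{\eta(z)}$. In a non-negative network $\eta(z)\le f(0)$ for all $z$. Together with (5), this gives the upper bound in (b).

For the lower bounds, pass to the reduced network. This does not increase $Z$ and does not change $\eta(z^*(x))$. So assume that all $m$ units switch. Let $t_p=z_p^*(0)$, and let $t_p'\ne t_p$ be an option selected at some point of $\mathbb B$. The function $a_{p,t'_p}-a_{p,t_p}$ is non-negative at that point, so

$$0\le\Delta_p:=a_{p,t_p}(0)-a_{p,t_p'}(0)\le\mathrm{Lip}(a_{p,t'_p}-a_{p,t_p}).$$

For a set $I$ of units, let $z_I$ use $t'_p$ for $p\in I$ and $t_p$ elsewhere. By (3) at $x=0$,

$$\eta(z_I)=f(0)-\sum_{p\in I}h_p(z_I)\Delta_p.\tag{6}$$

(a) By (4), each summand in (6) is at most $2B$. Hence $Z\ge e^{f(0)}(1+e^{-2B})^m$, and (5) finishes the proof.

(b) Let $I$ be a uniformly random set of units, and put $\bar h_p=\mathbb E\,h_p(z_I)\ge0$. The variable $h_p(z_I)$ is independent of the event $p\in I$. Jensen's inequality gives $\log Z\ge m\log2+\mathbb E\,\eta(z_I)$. Since $\eta(z^*(x))\le f(0)$,

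$$\mathrm{RPN}(x)\ge m\log2-\tfrac12\sum_p\bar h_p\Delta_p.\tag{7}$$

Let $d_p$ be a vector of largest norm among the vectors $\nabla_{p,t_p'}(z)-\nabla_{p,t_p}(z)$. Then $\Delta_p\le\|d_p\|$. For a set $\mathcal A$ of units, define $y_{\mathcal A}=\sum_{p\in\mathcal A}\sigma_pd_p/\|d_p\|$, omitting zero vectors. This random vector is symmetric and satisfies

$$\mathbb E\|y_{\mathcal A}\|\le\sqrt{|\mathcal A|},\qquad\mathbb E|\langle d_p,y_{\mathcal A}\rangle|\ge\|d_p\|\quad(p\in\mathcal A).\tag{8}$$

Below, the superscript $\circ$ refers to the network with all biases set to zero. It has the same rendered images, and $a^\circ_{p,t}(y)=\max_z\langle\nabla_{p,t}(z),y\rangle$.

*ReLU units.* Let $\mathcal A$ be the set of ReLU units, and write $a_p^\circ$ for the pre-activation of the "on" option. Apply (3) to the network without biases, at an arbitrary $y\in\mathbb R^D$, and average over $z_I$. The left side is at most $2B\|y\|$, and all terms on the right are non-negative. A ReLU unit contributes $\bar h_p|a_p^\circ(y)|/2$.

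After changing the sign of $d_p$ if necessary, $d_p$ is a forced gradient of the "on" option, so $a_p^\circ(y)\ge\langle d_p,y\rangle$. Therefore

$$\sum_{p\in\mathcal A}\bar h_p\max(\langle d_p,y\rangle,0)\le4B\|y\|.$$

Taking $y=y_{\mathcal A}$ and using (8) gives $\sum_{p\in\mathcal A}\bar h_p\Delta_p\le8B\sqrt m$.

*Pooling units.* Put $\omega_p=u_p^\circ(y)+u_p^\circ(-y)$. Then

$$\omega_p\ge|\langle d_p,y\rangle|,\qquad\omega_p\ge\sum_qW_{p,t,q}\,\omega_q\ \text{ for every }t,\qquad\sum_pc_p\omega_p\le2B\|y\|.$$

Fix an antichain $\mathcal A$ and a path $z$, and define recursively

$$\omega'_p=\sum_qW_{p,z_p,q}\,\omega'_q+\omega_p\mathbf 1\{p\in\mathcal A\}.$$

The sum over $q$ vanishes when $p\in\mathcal A$, so $\omega'\le\omega$ by induction. Hence

$$\sum_{p\in\mathcal A}h_p(z)\omega_p=\sum_pc_p\omega_p'\le2B\|y\|.$$

Averaging over $z=z_I$ and $y=y_{\mathcal A}$ gives $\sum_{p\in\mathcal A}\bar h_p\Delta_p\le2B\sqrt{|\mathcal A|}$.

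Group the pooling units by the largest number of pooling units on a directed path ending at them. This gives at most $P$ antichains. By Cauchy–Schwarz, their total contribution is at most $2B\sqrt{Pm}$. Substituting both bounds into (7) proves (b). ∎

**PROOF OF COROLLARY 3.3.** The upper bound is Theorem 3.2(b) applied to a smallest network. Any network that computes the function has $m\ge m^*$ switching units, because its reduced network computes the same function. Its RPN is at least $\max(0,\,m\log2-4B\sqrt m)$, which is nondecreasing in $m$. ∎

## Appendix B

This appendix proves Theorem 4.1(a). The first lemma bounds the complexity of optimal stopping values with bounded rewards. The second finds a probability measure under which the rewards of a network are nearly bounded.

### B.1 An inequality for optimal stopping

**Lemma B.1.** *Let $\mathcal G$ be a countable family of vectors in $[0,1]^n$, with code lengths $\ell(g)$ satisfying $\sum_ge^{-\ell(g)}\le1/2$. Let $\mathcal V$ be the smallest convex subset of $[0,1]^n\times[0,\infty)$ that contains $(0,0)$ and is closed under all the maps $(u,a)\mapsto(u\vee g,\ a+\ell(g))$. Then, for $A\ge0$,*

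$$\mathbb E\sup\Big\{\tfrac1n\langle\sigma,u\rangle:(u,a)\in\mathcal V,\ a\le A\Big\}\le2\sqrt{\frac{A+1}n}.$$

*Proof.* Let $\lambda=\sqrt{(A+1)/n}$. We may assume $\lambda\le1$. Put $\xi_i=\lambda\sigma_i-\lambda^2$, and denote its two values by $\xi_+\ge0>\xi_-$. The function

$$\psi(s)=\mathbb Ee^{\xi_is}=e^{-\lambda^2s}\cosh(\lambda s)$$

is nonincreasing on $[0,1]$, because $\lambda\tanh(\lambda s)\le\lambda^2$ there. For a set $\mathcal W$ of pairs, define

$$\Psi(\mathcal W)=\mathbb E\sup_{(u,a)\in\mathcal W}e^{\langle\xi,u\rangle-a}.$$

We claim that, for a fixed $g$, replacing every $u$ by $u\vee g$ does not increase $\Psi$. It suffices to treat one coordinate $i$, conditionally on the other signs. Each pair then has a positive weight $\omega=\exp(\sum_{j\ne i}\xi_ju_j-a)$. Let $\omega^*=\sup\omega$ and $M_\pm=\sup\omega e^{\xi_\pm u_i}$. After the replacement, the last two quantities become

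$$M_+'=\max(M_+,\ \omega^*e^{\xi_+g_i}),\qquad M_-'\le\min(M_-,\ \omega^*e^{\xi_-g_i}).$$

If $M_+'=M_+$, the claim follows. Otherwise $M_+<\omega^*e^{\xi_+g_i}$, so every pair with $\omega$ close enough to $\omega^*$ has $u_i<g_i$. For such a pair,

$$M_++M_-\ge2\omega\psi(u_i)\ge2\omega\psi(g_i).$$

Letting $\omega\to\omega^*$ gives $M_++M_-\ge2\omega^*\psi(g_i)\ge M_+'+M_-'$, which proves the claim.

Now let $\mathcal V_0=\{(0,0)\}$, and let $\mathcal V_{j+1}$ be the convex hull of $(0,0)$ and the images of $\mathcal V_j$ under all the maps. These sets increase to $\mathcal V$. Taking a convex hull does not change $\Psi$, so

$$\Psi(\mathcal V_{j+1})\le1+\sum_ge^{-\ell(g)}\Psi(\mathcal V_j)\le1+\tfrac12\Psi(\mathcal V_j).$$

Thus $\Psi(\mathcal V)\le2$. We have $\langle\xi,u\rangle\ge\lambda\langle\sigma,u\rangle-\lambda^2n$. By Jensen's inequality, the expectation in the lemma is at most $\lambda+(A+\log2)/(\lambda n)\le2\lambda$. ∎

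### B.2 A change of measure

Given real numbers $g_w$ on the nodes of a finite rooted tree, let

$$S(g)=\max_{\mathcal A}\sum_{w\in\mathcal A}g_w,$$

where $\mathcal A$ ranges over all antichains, including the empty one. The functional $S$ is monotone and convex. Its values on subtrees satisfy $S_w=\max(g_w,\sum_{w'}S_{w'})$. Here and below, $w'$ ranges over the children of $w$. For a probability distribution $\nu$ on the leaves, $\nu_w$ denotes the mass of the subtree rooted at $w$.

**Lemma B.2.** *Suppose that vectors $v_w$ satisfy $S\big((|\langle v_w,y\rangle|)_w\big)\le4\|y\|$ for all $y$. For any $y_1,\dots,y_J\in\mathbb B$, there is a strictly positive distribution $\nu$ such that, for every $j$ and every antichain $\mathcal A$,*

$$\sum_{w\in\mathcal A}\frac{\langle v_w,y_j\rangle^2}{\nu_w}\le145(1+\log J).$$

*Proof.* The left side is convex in $\nu$. By the minimax theorem, it suffices to fix a distribution $\pi$ on the pairs $(j,\mathcal A)$ and prove

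$$\inf_\nu\sum_w\frac{\beta_w}{\nu_w}\le144(1+\log J),\qquad\text{where}\quad\beta_w=\sum_{(j,\mathcal A):\,w\in\mathcal A}\pi(j,\mathcal A)\langle v_w,y_j\rangle^2.$$

Define recursively $\rho_w=\big(\beta_w+(\sum_{w'}\rho_{w'})^2\big)^{1/2}$, and let $o$ be the root. If all $\beta_w>0$, split the mass of each node among its children in proportion to $\rho$. By induction, the subtree at $w$ then contributes $\rho_w^2/\nu_w$ to the sum. So the infimum is at most $\rho_o^2$. By monotonicity and continuity, this also holds when some $\beta_w$ vanish.

We bound $\rho_o$ using random rewards. Let $\zeta$ have the Fréchet law $\Pr(\zeta\le s)=e^{-1/s^2}$. Since

$$\Pr(\zeta>s)\ge\frac1{1+s^2}\ge1-\frac s{\sqrt{1+s^2}},$$

integration and scaling give

$$\mathbb E\max(\sqrt\beta\,\zeta,\ s)\ge\sqrt{\beta+s^2}\qquad(\beta,s\ge0).\tag{9}$$

Take independent copies $\zeta_{j,\mathcal A}$ and set

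$$G_w=\max_{(j,\mathcal A):\,w\in\mathcal A}\sqrt{\pi(j,\mathcal A)}\ \zeta_{j,\mathcal A}\,|\langle v_w,y_j\rangle|.$$

Then $G_w$ has the law of $\sqrt{\beta_w}\,\zeta$. It is independent of the rewards at the strict descendants of $w$, because no antichain contains both $w$ and such a descendant. Jensen's inequality, (9) and induction now give $\mathbb ES_w(G)\ge\rho_w$.

Put $\pi_j=\sum_{\mathcal A}\pi(j,\mathcal A)$ and $\theta_j=\max_{\mathcal A}\sqrt{\pi(j,\mathcal A)}\,\zeta_{j,\mathcal A}$. Then

$$G_w\le\max_j\theta_j|\langle v_w,y_j\rangle|\le\mathbb E_\sigma\Big|\Big\langle v_w,\sum_j\sigma_j\theta_jy_j\Big\rangle\Big|.$$

Since $S$ is monotone and convex, the hypothesis gives $S(G)\le4(\sum_j\theta_j^2)^{1/2}$.

Finally, $\Pr(\theta_j>s)\le\pi_j/s^2$, so

$$\mathbb E\,\theta_j^2\mathbf 1\{\theta_j\le1\}\le\pi_j\big(1+\log(1/\pi_j)\big),\qquad\mathbb E\,\theta_j\mathbf 1\{\theta_j>1\}\le2\pi_j.$$

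Summing over $j$ yields $\mathbb E(\sum_j\theta_j^2)^{1/2}\le\sqrt{1+\log J}+2$. Hence $\rho_o\le12\sqrt{1+\log J}$. ∎

### B.3 From networks to stopping problems

**PROOF OF THEOREM 4.1(a).** Rescale so that $B=1$. Pass to the reduced network, and pad it with zero units until it has exactly $m$ units. Fix $x_1,\dots,x_n\in\mathbb B$ and set

$$\varepsilon=\left(\frac{m\log^4(2n)}n\right)^{1/8},\qquad Q=145(1+\log 2n),\qquad T=Q/\varepsilon^2.$$

Since $\mathfrak R_n\le1$, we may assume $n\ge2$ and $\varepsilon\le1$. Then $m\le n$ and $\varepsilon\ge n^{-1/8}$.

*Step 1: Unrolling the network.* Let $\mathbf 1$ be the path on which every unit is on, and write $W_{pq}$ for the weights of the "on" options. Let $g_p(x)$ be minus the value of unit $p$ when this path is forced. The function $g_p$ is affine, and $U_p=u_p+g_p$ satisfies

$$U_p=\max\Big(g_p,\ \sum_{q<p}W_{pq}U_q\Big)\ge0,\qquad f=F(\mathbf 1,\cdot)+\sum_pc_pU_p.$$

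This is the only step that uses the absence of pooling: one argument of each maximum is affine.

Form the tree whose nodes are a root $o$ and all decreasing sequences $w=(p_1>\dots>p_j)$, ordered by extension. Give $w$ the reward

$$g_w=c_{p_1}W_{p_1p_2}\cdots W_{p_{j-1}p_j}\,g_{p_j}.$$

Attach one terminal child to each leaf. The root and the terminal nodes have reward zero, and each branch has at most $m+2$ nodes. Since the weights are non-negative,

$$f(x)=F(\mathbf 1,x)+S(g(x)).$$

Let $v_w$ be the gradient of $g_w$. The same identity for the network without biases gives

$$S\big((\langle v_w,y\rangle)_w\big)\le2\|y\|\qquad\text{for all }y.\tag{10}$$

Splitting an antichain according to the sign of $\langle v_w,y\rangle$ verifies the hypothesis of Lemma B.2.

*Step 2: Choosing the measure.* Apply Lemma B.2 to $x_1,\dots,x_n$ together with the unit vectors along the nonzero gradients of $g_1,\dots,g_m$. These are at most $2n$ points. Descend the tree along a random branch with the resulting law $\nu$.

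A *stopping rule* is an antichain that meets every branch. We identify it with the random node $\tau$ at which the descent meets it. Put $L_w(x)=\langle v_w,x\rangle/\nu_w$. By (10) and the lemma, every stopping rule satisfies

$$|\mathbb EL_\tau(x_i)|\le2,\qquad\mathbb EL_\tau(x_i)^2\le Q.\tag{11}$$

The nodes that end in a given unit $p$ form an antichain, and their gradients are multiples of the gradient of $g_p$. The lemma therefore also gives

$$\sum_w\|v_w\|^2/\nu_w\le mQ.\tag{12}$$

*Step 3: Turning biases into costs.* Let $V_w=S_w(g(0))/\nu_w$. Charge $V_w-g_w(0)/\nu_w$ for stopping at $w$, and $V_w-\sum_{w'}(\nu_{w'}/\nu_w)V_{w'}$ for continuing. Both charges are non-negative, and at least one is zero. At a terminal node, stopping is free.

Let $\chi_w$ be the total charge for descending to $w$ and stopping there. The charges telescope in expectation, so $\mathbb E\chi_\tau=V_o-\mathbb E[g_\tau(0)/\nu_\tau]$. Every antichain extends to a stopping rule by adding terminal nodes. Hence

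$$f(x)-f(0)=\langle h(\mathbf 1),x\rangle+\phi(x),\qquad\phi(x):=\max_\tau\mathbb E[L_\tau(x)-\chi_\tau].\tag{13}$$

*Step 4: Truncating the costs.* Fix $x=x_i$, and let $\phi_1\ge\phi$ be the value when $\chi_\tau$ is replaced by $\min(\chi_\tau,T)$. Let $\tau$ attain $\phi_1$. A rule that always takes a free action shows that $\phi_1\ge-2$. So $\mathbb E\min(\chi_\tau,T)\le4$ by (11), and $\Pr(\chi_\tau>T)\le4/T$.

Let $\tau'$ follow $\tau$ until the first action that would raise the total charge above $T$, and from that point take only free actions. Then $\chi_{\tau'}\le\min(\chi_\tau,T)$, and $\tau'=\tau$ unless $\chi_\tau>T$. By Cauchy–Schwarz and (11),

$$0\le\phi_1-\phi\le\mathbb E\big[|L_\tau-L_{\tau'}|\,\mathbf 1\{\chi_\tau>T\}\big]\le2\sqrt Q\cdot\sqrt{4/T}=4\varepsilon.$$

Next, clip each $L_w$ to $[-T,T]$. By (11), this changes the value by at most $Q/T\le\varepsilon$.

*Step 5: Encoding the rewards.* A vector $v$ can be approximated on the sample as follows. Start from $\tilde v=0$. While some $i$ has $|\langle v-\tilde v,x_i\rangle|>\varepsilon$, add $\pm\varepsilon x_i$ to $\tilde v$, using the sign of that inner product. Each step lowers $\|v-\tilde v\|^2$ by at least $\varepsilon^2$, so there are at most $\|v\|^2/\varepsilon^2$ steps.

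Apply this to each $v_w/\nu_w$ before clipping, and round $\min(\chi_w,T)$ down to a multiple of $\varepsilon$. We obtain reward vectors $\tilde g_w\in[-2T,T]^n$. Their optimal stopping value $\tilde\phi\in\mathbb R^n$ satisfies $|\tilde\phi_i-\phi(x_i)|\le7\varepsilon$ for all $i$.

Each $\tilde g_w$ is described by some number $j$ of signed indices and one grid value. Give such a description the length

$$\ell=(j+1)\log(4n)+\log(1+T/\varepsilon).$$

This code depends on the sample but not on the network, and $\sum e^{-\ell}\le1/2$. By (12) and $\sum_w\nu_w\le m+2$,

$$\sum_w\nu_w\ell(\tilde g_w)\le A:=Cm\log^2(2n)/\varepsilon^2.$$

*Step 6: Conclusion.* The vector $\tilde\phi$ is the root value of the recursion

$$\tilde\phi_w=\tilde g_w\vee\sum_{w'}(\nu_{w'}/\nu_w)\,\tilde\phi_{w'},$$

with $\tilde\phi_w=\tilde g_w$ at terminal nodes. Map $[-2T,T]$ affinely onto $[0,1]$. The recursion shows that the image of $\tilde\phi$, paired with $\sum_w\nu_w\ell(\tilde g_w)$, belongs to the set $\mathcal V$ of Lemma B.1. The linear term in (13) contributes at most $n^{-1/2}$. Therefore

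$$\mathfrak R_n\le n^{-1/2}+7\varepsilon+6T\sqrt{\frac{A+1}n}\le8\varepsilon+\frac C{\varepsilon^3}\sqrt{\frac{m\log^4(2n)}n}\le C\varepsilon.\qquad∎$$

## Appendix C

This appendix proves the remaining results of Section 4.

**PROOF OF THEOREM 4.1(b).** Rescale so that $B=1$, and put $M=km+1$. We may assume $M\le\sqrt n$. Pass to the reduced network and delete the options that are never selected on $\mathbb B$.

*Step 1: Bounding the parameters.* Let $t_p=z^*_p(0)$, and take $u_p-a_{p,t_p}$ as the new activation of unit $p$. By induction, the old activations are affine functions of $x$ and the new ones. We obtain a network with the same $F$ in which option $t_p$ has all parameters zero. We keep the old notation for this network.

Let $H_p=\max_z|h_p(z)|$. The path that uses only zero options shows that $|c_p|\le H_p$ and $\|v_0\|\le1$.

For $p<q$, give the zero option to all units strictly between $p$ and $q$, and choose the options after $q$ to maximize $|h_q|$. Changing $q$ from its zero option to $t$ then changes $h_p$ by $h_qW_{q,t,p}$. Hence

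$$H_q|W_{q,t,p}|\le2H_p.$$

In particular, a unit with $H_p=0$ feeds neither the output nor any unit with $H_q>0$. Delete all such units, and rescale the others so that $H_p=1$. Now $|c_p|\le1$ and $|W_{q,t,p}|\le2$.

By (4), every forced gradient of $a_{p,t}$ has norm at most $2$. So $\|v_{p,t}\|\le2$, and $a_{p,t}$ is $2$-Lipschitz. All activations vanish at $0$, which gives $b_{p,t}=a_{p,t}(0)\le0$. Option $t$ is selected somewhere in $\mathbb B$, and $a_{p,t}\ge0$ at that point. It follows that $|b_{p,t}|\le2$, and that $0\le u_p\le2$ on $\mathbb B$.

*Step 2: Removing the dimension.* The vectors $v_0$ and $v_{p,t}$ span a space of dimension at most $M$. So $f(x)-f(0)=\Phi(Ux)$, where $U$ has $M$ rows and $\|U\|\le1$, and $\Phi$ is a $1$-Lipschitz network on $\mathbb R^M$ that obeys the bounds of Step 1. By repeating options and adding zero units, we give all such $\Phi$ a common architecture. It has at most $CM^2$ parameters, each in $[-2,2]$.

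Suppose that the parameters of two such networks $\Phi,\Phi'$ differ by at most $\delta$ in each coordinate. At a point of the unit ball, the activations of $\Phi'$ equal those of $\Phi$ after each bias is shifted by at most $4M\delta$. The output of $\Phi$ is continuous and piecewise affine in its biases. On each piece it has at most one nonzero slope per unit, of size $|h_p(z)|\le1$. Accounting also for the output weights, we get $|\Phi-\Phi'|\le CM^2\delta$.

Hence the family of all $\Phi$ contains an $n^{-1/2}$-net $\mathcal N$ in the uniform norm on the ball, with $\log|\mathcal N|\le CM^2\log(2n)$.

*Step 3: Contraction.* Maurer's inequality [20] states that, for a $1$-Lipschitz $\Phi:\mathbb R^M\to\mathbb R$ and a class of maps $g$ into $\mathbb R^M$,

$$\mathbb E\sup_g\sum_i\sigma_i\Phi(g(x_i))\le\sqrt2\ \mathbb E\sup_g\sum_{i,j}\sigma_{ij}\,g_j(x_i).$$

For the maps $x\mapsto Ux$ with $\|U\|\le1$, the right side is at most $M\sqrt{2n}$.

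The supremum on the left changes by at most $2$ when one sign is flipped. By the bounded differences inequality, it is sub-Gaussian with variance proxy $n$. Taking the maximum over $\mathcal N$ therefore adds at most $\sqrt{2n\log|\mathcal N|}$. Dividing by $n$ and adding the error of the net proves the bound. ∎

**PROOF OF THEOREM 4.2.** If the training RPN is at most $r$, then some example has RPN at most $r$. The switching units are the same for all labels. By (1) or (2), every score $f_y$ therefore belongs to the relevant class of Theorem 4.1.

It remains to control the offsets $f_y(0)$. Subtract the largest offset from all scores. Then shift each score whose offset is below $-2(B+\gamma)$ up to that level. On $\mathbb B$, a shifted score stays at least $2\gamma$ below the score with the largest offset. So the events that the margin is at most $0$, or at most $\gamma$, do not change. The new offsets add at most $2(B+\gamma)/\sqrt n$ to the Rademacher complexity.

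The multiclass margin bound [21, Theorem 9.2] states that, with probability at least $1-\delta$, every classifier in a fixed class has error at most $\widehat L_\gamma+4K\mathfrak R/\gamma+\sqrt{\log(1/\delta)/(2n)}$. Here $\mathfrak R$ is the Rademacher complexity of the class of individual scores. The theorem follows. ∎

## Appendix D

This appendix gives the two lower bounds. Both constructions have zero biases, so $\eta\equiv0$ and $\mathrm{RPN}\equiv\log|\mathcal L|$.

**PROOF OF THEOREM 5.1.** (a) Let $N$ be the largest power of two with $2N\log2\le r$. Then $N\ge r/3$. Let $\mathsf H$ be an $N\times N$ Hadamard matrix. For $I\subseteq\{1,\dots,N\}$, put

$$f_I(x)=\frac1N\sum_{p=1}^N\Big|\sum_{a\in I}\mathsf H_{pa}x_a\Big|.$$

This uses $2N$ ReLU units, and $f_I(e_a)=\mathbf 1\{a\in I\}$. Each rendered image is a coordinate projection of $\mathsf H^\top\omega/N$ for some $\omega\in\{0,\pm1\}^N$, so its norm is at most $1$.

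(b) Let $2\le\kappa<q$ be powers of two and let $t\ge1$. Fix a subset $H$ of the field $\mathbb F_q$ with $|H|=\kappa$. Put $N=q^t$ and $\delta=1-\kappa/q$. Inputs are pairs $(x',x'')\in\mathbb R^N\times\mathbb R^{H^t}$. We shatter the $(q\kappa)^t$ points

$$(e_a,e_b)/\sqrt2,\qquad a\le N,\quad b\in H^t.$$

*Encoding.* Fix labels $Y(a,b)\in\{0,1\}$. Let $\widehat Y_a$ be the polynomial on $\mathbb F_q^t$, of degree less than $\kappa$ in each variable, that agrees with $Y(a,\cdot)$ on $H^t$. Define a matrix with rows $(i,v)\in\mathbb F_q^t\times\mathbb F_q$ and columns $a\le N$ by

$$G_{(i,v),a}=\sigma_{i,v,a}\,\mathbf 1\{\widehat Y_a(i)=v\}.$$

Latała's theorem [22] states that a matrix with independent centered entries satisfies

$$\mathbb E\|G\|\le C\Big[\max_j\Big(\sum_l\mathbb EG_{jl}^2\Big)^{1/2}+\max_l\Big(\sum_j\mathbb EG_{jl}^2\Big)^{1/2}+\Big(\sum_{j,l}\mathbb EG_{jl}^4\Big)^{1/4}\Big].$$

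Our matrix has at most $N$ nonzero entries in each row and column, and $N^2$ in total. We may therefore fix signs for which $\|G\|\le C\sqrt N$.

*The network.* Write $i[j\to s]$ for $i$ with its $j$th coordinate replaced by $s$. Set $u^0_{i,v}=|(Gx')_{i,v}|$. For $j=1,\dots,t$, set

$$u^j_{i,v}=\max_{\deg\psi<\kappa,\ \psi(i_j)=v}\ \frac1q\sum_{s\in\mathbb F_q}u^{j-1}_{i[j\to s],\,\psi(s)},$$

where $\psi$ ranges over univariate polynomials. The output is

$$f=\max_{b\in H^t}\big(u^t_{b,1}+\max(x''_b,0)\big).$$

An absolute value is a sum of two ReLU units. Each displayed average or sum is non-negative, so a single ReLU unit computes it. Each maximum over $\psi$ or $b$ is computed by a complete binary tree of pools of size two. The values $\max(x''_b,0)$ are copied through the layers by ReLU units.

The network is layered and non-negative, with $P\le t\kappa\log_2q$. It has at most $Ctq^{t+\kappa}$ units, each with at most three options. So its RPN is at most $r_t:=Ctq^{t+\kappa}$.

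*Values.* Let $x'=e_a$. We claim that $u^j_{i,v}=1$ if $v=\widehat Y_a(i)$, and that $0\le u^j_{i,v}\le1-\delta^j$ otherwise. This is clear for $j=0$.

For the inductive step, let $\psi^*(s)=\widehat Y_a(i[j\to s])$. If $v=\widehat Y_a(i)$, then $\psi^*$ is admissible and gives the value $1$. Otherwise every admissible $\psi$ differs from $\psi^*$, and so disagrees with it at more than $\delta q$ points. Each disagreement lowers the sum by at least $\delta^{j-1}$. This proves the claim.

Consequently $f(e_a,e_b)=1+u^t_{b,1}$. This equals $2$ if $Y(a,b)=1$, and is at most $2-\delta^t$ if $Y(a,b)=0$.

*Rendered images.* Force any path. By induction, $u^j_{i,v}$ becomes $\langle\omega,Gx'\rangle$, where $\omega$ has at most $q^j$ nonzero entries, each equal to $\pm q^{-j}$. These entries lie in rows $(i',v')$ for which $i'$ agrees with $i$ after coordinate $j$. The induction works because the $q$ terms of an average differ in coordinate $j$, and so have disjoint supports.

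At $j=t$ this gives $\|\omega\|\le N^{-1/2}$. Hence every rendered image has norm at most $\|G\|/\sqrt N+1\le C$. Divide the output by this constant. By homogeneity, the resulting $1$-bounded networks shatter the $(q\kappa)^t$ points with margin $c\,\delta^t$.

*Parameters.* In each case below, take the largest $t$ with $r_t\le r$.

First fix $q$ with $1/\log_2q<\alpha$, and let $\kappa=q/2$. Then $q^t=r^{1-o(1)}$. The number of points is $r^{2-1/\log_2q-o(1)}$, the margin is $r^{-1/\log_2q+o(1)}$, and $P=O(\log r)$. This proves the first statement.

For the second, let $\kappa$ be the largest power of two not exceeding $t/\log t$, and let $q$ be the smallest power of two that is at least $2\kappa t$. Then $\delta^t\ge1/2$ and $P=O(t^2)$. Moreover,

$$\log r_t=(2+o(1))\,t\log t,\qquad\log\big((q\kappa)^t\big)=(3+o(1))\,t\log t.$$

So $r^{3/2-o(1)}$ points are shattered with constant margin, and $P\le\log^2r$ for large $r$. ∎
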